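\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks[4]

\begin{document}
\title{Simplifying the Convergence Proof of Federated Learning with Clustered Model Updates by Contracting Before Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) can save traffic by compressing the updates that clients and the server send to each other. Cui, Su, Zhou and Pan proposed Model Update Compression by Soft Clustering (MUCSC) for this purpose, with an explicit $O(1/T)$ bound for smooth, strongly convex losses. However, their proof imports a lengthy descent lemma for the averaged model. In this work, we give a short, self-contained proof that needs no such lemma. We track the mean squared distance of the local models from the optimum. Descent then follows from the contraction of a gradient step and Jensen's inequality, while client drift, client sampling and compression all enter through one variance term. We obtain the original partial participation bound for all parameter values, with a smaller constant that contains neither the heterogeneity gap $\Gamma$ nor the square of the model dimension. The same proof covers full participation and two auxiliary bounds. Those three statements are false as originally printed, as an exactly solvable example shows, and we prove them in corrected form.
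\end{abstract}

\section{Introduction}
In Federated Learning (FL), clients train a shared model by alternating local gradient steps with aggregation at a parameter server (PS) \cite{mcmahan}. The MUCSC algorithm of Cui \emph{et al.} \cite{cui} shortens the messages in both directions by rounding each coordinate, without bias, to one of a few centroids. The main theoretical result of \cite{cui} is that FedAvg keeps its $O(1/T)$ rate under this compression. It is stated with explicit constants for full participation (Theorem~2 there) and partial participation (Theorem~4 there).

Most of the work behind this result lies in Lemma~1 of Li \emph{et al.} \cite{li}, which \cite{cui} quotes without proof. That lemma follows the average of the local models. Since no gradient is evaluated at the average, its proof has to split inner products, convert them into function values, and move those values from the local models to the average. The minima of the local losses enter along the way and leave a term $6L\Gamma$ in the bound.

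This work can be avoided. Let $\Phi_i(\w)=\w-\eta\nabla F_i(\w)$ be the gradient step of client $i$, whose weight is $p_i$. Each $\Phi_i$ is a contraction. The global optimum $\w^*$ need not be fixed by any $\Phi_i$, but it is fixed by their average. Hence, for arbitrary local models $\w^i$,
\begin{align*}
\Big\|\sum_i p_i\Phi_i(\w^i)-\w^*\Big\|^2
&\le\sum_i p_i\|\Phi_i(\w^i)-\Phi_i(\w^*)\|^2\\
&\le(1-\mu\eta)\sum_i p_i\|\w^i-\w^*\|^2 .
\end{align*}
We take the last sum as the measure of progress. After one iteration, the model of a randomly chosen client is an unbiased estimate of $\sum_ip_i\Phi_i(\w^i)$, \emph{whether or not communication took place}. So it only remains to bound a variance.

Our contributions are the following.
\begin{itemize}
\item We prove convergence in both participation modes from one recursion. No result of \cite{cui} or \cite{li} is used, and the two standard lemmas that we need are proved in a few lines each.
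\item We obtain Theorem~4 of \cite{cui} at full strength, with a smaller constant. The term $6L\Gamma$ never arises. The term quadratic in the dimension also disappears, because uplink rounding does not enlarge the range of a vector.
\item We show that Theorems~1--3 of \cite{cui} fail as printed, and we prove corrected versions. For Theorem~2 we also give conditions under which the printed bound holds.
\end{itemize}

Sec.~\ref{Related} reviews earlier proofs. Secs.~\ref{Prelim} and \ref{Alg} describe FedAvg and MUCSC. Sec.~\ref{Conv} states the bounds, Sec.~\ref{Eval} evaluates them on the example, and Sec.~\ref{Concl} concludes. The Appendix contains the whole convergence proof.

\section{Related Work}\label{Related}
\subsection{Convergence of Federated Learning}
Stich \cite{stich} analyzed local SGD through a virtual averaged sequence. Li \emph{et al.} \cite{li} extended this approach to non-iid data and client sampling. We keep their elementary bound on the length of a local update and the usual induction for decreasing learning rates. The works \cite{khaled,qu} refined the descent lemma so that drift enters at third order in the learning rate, which is sharper for large $T$ than the bounds considered here. A short exposition for convex losses with bounded gradient dissimilarity appears in \cite[Sec.~6.1]{guide}. All these proofs compare function values at the local and averaged models, which is the step that we remove.

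The closest work in method is that of Malinovsky \emph{et al.} \cite{malinovsky}, who treat the solution as a fixed point of an average of operators. For deterministic contractions they prove convergence to a nearby point. For randomized communication they use a Lyapunov function that adds a step-size-dependent multiple of the client variance to the squared error of the average. Our measure of progress has the same form with multiple one, and this choice lets Jensen's inequality close the recursion. Comparing each local gradient step with the same step taken at $\w^*$ also appears in the analysis of ProxSkip \cite{proxskip}, an algorithm with control variates.

\subsection{Compressing Communication in FL}
Stochastic rounding between the smallest and largest coordinates, and its variance bound in terms of the range, can be found in Suresh \emph{et al.} \cite{suresh}. The work \cite{zheng} analyzed uplink and downlink quantization in the framework of \cite{li}, and \cite{fedaq} chose the precision of both links from the ranges of the transmitted vectors. For general unbiased compressors, the variance factors of the two links multiply \cite{artemis}. We observe that for MUCSC they only add.

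\section{Preliminary}\label{Prelim}
There are $N$ clients, with weights $p_i\ge0$ that sum to one. The loss $F_i:\mathbb{R}^d\to\mathbb{R}$ of client $i$ is the mean loss over its data. The objective $F=\sum_ip_iF_i$ has minimizer $\w^*$ and minimum $F^*$. All clients start from the same $\w_0$ and communicate at the times $\cI=\{E,2E,\dots\}$, when they all receive the same model $\w_t$. Training stops at some $T\in\cI$.

At iteration $t$, client $i$ draws a fresh uniform batch of $B$ samples, independently of everything else. It computes the batch gradient $\g^i_t$ at its model $\w^i_t$ and sets
\begin{equation}
\vv^i_{t+1}=\w^i_t-\eta_t\g^i_t .
\end{equation}
If $t+1\notin\cI$, then $\w^i_{t+1}=\vv^i_{t+1}$. With $s=E\lfloor t/E\rfloor$, the update accumulated in the current round is
\begin{equation}\label{eq:U}
\bU^i_{t+1}=\w_s-\vv^i_{t+1}=\sum_{j=s}^{t}\eta_j\g^i_j .
\end{equation}
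As in \cite{cui,li}, these quantities are defined for every client, selected or not. The selection is independent of the batches, so we may reveal it at the end of the round. A bar denotes a weighted average, as in $\bar\vv_t=\sum_ip_i\vv^i_t$. Table~\ref{tab:not} lists the other symbols.

\begin{table}[h]
\centering
\caption{Notation List}\label{tab:not}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$K$ & number of client draws per round\\ \hline
$Z_U,\ Z_D$ & numbers of uplink and downlink centroids\\ \hline
$q_U,\ q_D$ & $d/(2(Z_U-1)^2)$ and $d/(2(Z_D-1)^2)$\\ \hline
$S$ & $\sum_ip_i^2$\\ \hline
$\sigma^2$ & $\frac1B\sum_ip_i^2\sigma_i^2$\\ \hline
$\kappa$ & $L/\mu$\\ \hline
$\Gamma$ & $F^*-\sum_ip_i\min F_i\ge0$ (for comparison only)\\ \hline
\end{tabular}
\end{table}

\section{MUCSC Algorithm}\label{Alg}
\subsection{Uplink Compression}
To compress $\x\in\mathbb{R}^d$, MUCSC chooses $Z\ge2$ centroids
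\[
\min_mx_m=r_1\le\dots\le r_Z=\max_mx_m .
\]
A coordinate $x_m\in[r_z,r_{z+1}]$ is rounded at random to $r_z$ or $r_{z+1}$ so that its mean is $x_m$. The output $\widetilde\x$ therefore satisfies $\Ex\widetilde\x=\x$, and coordinate $m$ contributes $(r_{z+1}-x_m)(x_m-r_z)$ to the error $\Ex\|\widetilde\x-\x\|^2$.

The inner centroids are chosen to minimize this error. Like the proof in \cite{cui}, ours uses only that they do at least as well as equally spaced centroids. This holds for the exact minimizer, and for any descent method started from equal spacing.

At a time $t\in\cI$, a participating client uploads $\widetilde\bU^i_t$, computed with $Z_U$ centroids. Different messages are rounded independently.

\subsection{Downlink Compression}
The PS averages the uploads into a vector $\bD_t$ and compresses it with $Z_D$ centroids. Every client then sets
\begin{equation}
\w^i_t=\w_t=\w_{t-E}-\widetilde\bD_t .
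\end{equation}
For $t\in\cI$ we write $J^i_t=\Ex\|\widetilde\bU^i_t-\bU^i_t\|^2$ and $J^D_t=\Ex\|\widetilde\bD_t-\bD_t\|^2$. At other times both are zero.

\section{Convergence Rate Analysis}\label{Conv}
Our theorems are numbered like their counterparts in \cite{cui}.

\subsection{Assumptions}
The assumptions are those of \cite{cui}. They apply to every client $i$ and to $0\le t<T$. Here $\xi^i_t$ is a uniform sample from the data of client $i$.

\begin{assumption}\label{a1}
For all $\x,\y$, the difference $F_i(\x)-F_i(\y)-\langle\nabla F_i(\y),\x-\y\rangle$ lies between $\frac\mu2\|\x-\y\|^2$ and $\frac L2\|\x-\y\|^2$, where $0<\mu\le L$.
\end{assumption}
\begin{assumption}\label{a2}
$\Ex\|\nabla F_i(\w^i_t,\xi^i_t)-\nabla F_i(\w^i_t)\|^2\le\sigma_i^2$.
\end{assumption}
\begin{assumption}\label{a3}
$\Ex\|\nabla F_i(\w^i_t,\xi^i_t)\|^2\le G^2$.
\end{assumption}

Averaging over a batch gives $\Ex\|\g^i_t-\nabla F_i(\w^i_t)\|^2\le\sigma_i^2/B$ and $\Ex\|\g^i_t\|^2\le G^2$. These bounds are required only along the iterates.

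We call $\eta_t=\beta/(t+\gamma)$ \emph{admissible} if $\beta>1/\mu$, $\gamma>0$, $\eta_0\le1/L$ and $\eta_t\le2\eta_{t+E}$ for all $t\ge0$. This includes every learning rate allowed in \cite{cui}, where $\eta_0\le2\eta_E\le2\eta_1\le1/(2L)$. All our constants have the form
\begin{equation}\label{eq:tau}
\tau(\omega)=\sigma^2+4G^2\max\{(E-1)^2,\ \omega E^2\}.
\end{equation}

\subsection{Analysis of Full Participation Mode}
In this mode $\bD_t=\sum_ip_i\widetilde\bU^i_t$. The first bound keeps the compression errors explicit.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3} and full participation, every admissible learning rate gives
\begin{equation}\label{eq:general}
\Ex F(\w_T)-F^*\le\frac L2\,\frac{v_T}{T+\gamma},
\end{equation}
where
\begin{equation}\label{eq:v}
v_t=\max\Big\{\frac{\beta^2\tau}{\beta\mu-1},\gamma\|\w_0-\w^*\|^2\Big\}+\sum_{j=1}^t(j+\gamma)\psi_j,
\end{equation}
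$\tau=\tau(0)$ and $\psi_t=J^D_t+\sum_ip_i^2J^i_t$.
\end{theorem}

\noindent{\bf Remark:} In \cite{cui} the sum in \eqref{eq:v} is added only to the first entry of the maximum. Moving it outside costs at most a factor of two. Sec.~\ref{Eval} shows that the original placement is incorrect.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3} and full participation, let $\gamma=\max\{8\kappa,E\}$ and $\eta_t=\frac{2}{\mu(\gamma+t)}$. Then
\begin{equation}\label{eq:main}
\Ex F(\w_T)-F^*\le\frac{2\kappa}{\gamma+T}\max\Big\{\frac\tau\mu,\ 2L\|\w_0-\w^*\|^2\Big\}
\end{equation}
with $\tau=\tau(q_D+Sq_U)$.
\end{theorem}
Both theorems are proved in the Appendix.

\noindent{\bf Remark:} Put $A=\sum_ip_i^2\sigma_i^2+6L\Gamma+8(E-1)^2G^2$. In our notation, Theorem~2 of \cite{cui} is \eqref{eq:main} with a sum in place of the maximum and with the constant
\begin{equation}\label{eq:old2}
A+4E^2G^2\,S\,(q_D^2+q_D+q_U)
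\end{equation}
in place of $\tau$. Our constant is at most \eqref{eq:old2} if $S(1+q_D)\ge1$ or if $q_DE^2\le2(E-1)^2$, so in either case we recover the printed bound. Since $S\ge1/N$, the first condition holds whenever $d\ge2N(Z_D-1)^2$.

Without some restriction, the printed bound is false (Sec.~\ref{Eval}). The factor $S$ on its downlink terms comes from bounding $\Ex\|\sum_ip_i\widetilde\bU^i_t\|^2$ by $\sum_ip_i^2\Ex\|\widetilde\bU^i_t\|^2$, although these vectors are not centered. The PS rounds only once, so its error is not averaged over clients.

\subsection{Analysis of Partial Participation Mode}
\begin{assumption}\label{a4}
In each round the PS draws $i_1,\dots,i_K$ independently with probabilities $p_1,\dots,p_N$ and forms $\bD_t=\frac1K\sum_{l=1}^K\widetilde\bU^{i_l}_t$.
\end{assumption}
As in the variance calculation of \cite{cui}, each draw supplies an independently rounded message, even if a client is drawn more than once.

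\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a4}, every admissible learning rate gives \eqref{eq:general}--\eqref{eq:v} with $\tau=\tau(1/K)$ and $\psi_t=J^D_t+\frac1K\sum_ip_iJ^i_t$.
\end{theorem}

\begin{theorem}\label{t4}
Under Assumptions \ref{a1}--\ref{a4}, let $\gamma=\max\{8\kappa,E\}$ and $\eta_t=\frac{2}{\mu(\gamma+t)}$. Then \eqref{eq:main} holds with $\tau=\tau\big(q_D+\frac{1+q_U}{K}\big)$. In particular,
\begin{equation}\label{eq:old4}
\Ex F(\w_T)-F^*\le\frac{2\kappa}{\gamma+T}\Big(\frac{\tau'}\mu+2L\|\w_0-\w^*\|^2\Big),
\end{equation}
where
\begin{align*}
\tau'={}&\sum_ip_i^2\sigma_i^2+6L\Gamma+8(E-1)^2G^2+\frac4KE^2G^2\\
&+\Big(\frac{d^2+2d(Z_D-1)^2}{(Z_D-1)^4}+\frac{2d}{K(Z_U-1)^2}\Big)E^2G^2 .
\end{align*}
\end{theorem}
The Appendix proves these two theorems together with the previous two.

\noindent{\bf Remark:} Inequality \eqref{eq:old4} is exactly Theorem~4 of \cite{cui}. It follows from \eqref{eq:main} because
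\[
\tau'=A+4E^2G^2\Big(q_D^2+q_D+\frac{1+q_U}K\Big)\ge\tau .
\]
The derivation in \cite{cui} produces a product $q_Dq_U$ and records it as $q_D^2$, which is justified only when $Z_U\ge Z_D$. Our proof produces no such product, so it covers all $Z_U,Z_D\ge2$.

\section{Evaluation of the Bounds}\label{Eval}
\subsection{Settings}
Take $N=K=2000$ equally weighted clients, each holding one sample with loss $\frac12\|\w\|^2$. Let $d=18$, $B=E=T=1$, $Z_U=Z_D=2$ and $\w_0=(1,-1,0,\dots,0)$. The assumptions hold with $L=\mu=1$, $\sigma_i=0$ and $G^2=2$. We have $\w^*=0$, $F^*=\Gamma=0$ and $q_U=q_D=9$. We use $\beta=2$ and $\gamma=8$, so $\eta_0=1/4$. With two centroids there is nothing to optimize.

\subsection{Results}
Every client has the update $\w_0/4$. In both modes, every upload and hence $\bD_1$ has largest coordinate $1/4$ and smallest coordinate $-1/4$, in the first two positions. Thus $\widetilde\bD_1=\frac14(1,-1,\pm1,\dots,\pm1)$, and for every outcome
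\[
F(\w_1)-F^*=\frac12\Big(2\cdot\frac9{16}+16\cdot\frac1{16}\Big)=\frac{17}{16}.
\]
In both modes $\psi_1$ equals the total variance $\Ex\|\widetilde\bD_1-\w_0/4\|^2=1$. We can now compare the bounds.
\begin{itemize}
\item The constant \eqref{eq:old2} equals $792/2000<1/2$. So Theorem~2 of \cite{cui} asserts a bound below $\frac29(\frac12+4)=1$, which is false.
\item Theorems~1 and 3 of \cite{cui} assert the bound $\frac1{18}\max\{4\tau+9\psi_1,16\}$, with $\tau=0$ and $\tau=8/K$ respectively. Both values equal $8/9$, so both are false.
\item Our Theorems~\ref{t1} and \ref{t3} give the valid bound $25/18$. Our Theorems~\ref{t2} and \ref{t4} give about $16$, while \eqref{eq:old4} gives about $161$.
\end{itemize}
The example concerns the explicit constants. The $O(1/T)$ rate claimed in \cite{cui} is correct in both modes.

\section{Conclusion}\label{Concl}
The convergence of FedAvg with MUCSC follows from the contraction of each client's gradient step and one variance decomposition. Measuring progress at the local models removes the descent lemma and the heterogeneity gap. Measuring messages by their range removes the product of the two compression factors. The resulting proof strengthens the partial participation bound of \cite{cui} and corrects its companion bounds.

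\appendix[Proof of convergence with full and partial client participation]
Fix an admissible learning rate, and define
\[
P_t=\sum_ip_i\Ex\|\w^i_t-\w^*\|^2,\quad
R_t=\sum_ip_i\Ex\|\w^i_t-\bar\vv_t\|^2 .
\]

\subsection{Key Lemmas}
The first two lemmas are standard; see \cite{suresh} and \cite[Sec.~2.1]{nesterov}. Let $\rho(\x)=\max_mx_m-\min_mx_m$ be the range of $\x$. It is a seminorm, so $\rho^2$ is convex.

\begin{lemma}[Rounding]\label{l1}
With $Z$ centroids and $q=\frac{d}{2(Z-1)^2}$, we have $\rho(\widetilde\x)\le\rho(\x)$ and
\[
\Ex\|\widetilde\x-\x\|^2\le\tfrac q2\rho(\x)^2\le q\|\x\|^2 .
\]
\end{lemma}
\begin{proof}
The centroids lie between the extreme coordinates of $\x$, which gives the first claim. With equal spacing $\delta=\rho(\x)/(Z-1)$, each coordinate contributes at most $\delta^2/4$ to the error. The last inequality follows from $(a-b)^2\le2a^2+2b^2$.
\end{proof}

\begin{lemma}[Contraction]\label{l2}
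For $0<\eta\le1/L$, the map $\Phi_i(\x)=\x-\eta\nabla F_i(\x)$ satisfies
\[
\|\Phi_i(\x)-\Phi_i(\y)\|^2\le(1-\mu\eta)\|\x-\y\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\h=\nabla F_i(\x)-\nabla F_i(\y)$ and $c=\langle\h,\x-\y\rangle$. Strong convexity gives $c\ge\mu\|\x-\y\|^2$. Bounding $F_i(\x-\h/L)$ below by convexity at $\y$ and above by smoothness at $\x$ gives
\[
\tfrac1{2L}\|\h\|^2\le F_i(\x)-F_i(\y)-\langle\nabla F_i(\y),\x-\y\rangle .
\]
Adding the same inequality with $\x,\y$ exchanged yields $\|\h\|^2\le Lc$. Hence $\|\x-\y-\eta\h\|^2\le\|\x-\y\|^2-\eta c$.
\end{proof}

\begin{lemma}[One iteration]\label{l3}
For $0\le t<T$,
\[
P_{t+1}\le(1-\mu\eta_t)P_t+\eta_t^2\sigma^2+R_{t+1}.
\]
\end{lemma}
\begin{proof}
Given the history up to the $\vv^i_{t+1}$, the mean of $\sum_ip_i\w^i_{t+1}$ is $\bar\vv_{t+1}$. This is trivial if $t+1\notin\cI$, and otherwise it holds because sampling and rounding are unbiased. Therefore
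\[
P_{t+1}=\Ex\|\bar\vv_{t+1}-\w^*\|^2+R_{t+1}.
\]
Take $\eta=\eta_t$ in $\Phi_i$. Since $\sum_ip_i\Phi_i(\w^*)=\w^*$,
\begin{align*}
\bar\vv_{t+1}-\w^*={}&\sum_ip_i\big(\Phi_i(\w^i_t)-\Phi_i(\w^*)\big)\\
&-\eta_t\sum_ip_i\big(\g^i_t-\nabla F_i(\w^i_t)\big).
\end{align*}
By Jensen's inequality and Lemma~\ref{l2}, the first sum has second moment at most $(1-\mu\eta_t)P_t$. Given the $\w^i_t$, the terms on the second line are independent and centered, so they add at most $\eta_t^2\sigma^2$.
\end{proof}

\subsection{Variance between $\w^i_{t+1}$ and $\bar\vv_{t+1}$}
In this subsection we omit the subscript $t+1$. The sum \eqref{eq:U} has $k=t+1-s\le E$ terms, each with $\eta_j\le\eta_s\le2\eta_{s+E}\le2\eta_t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:M}
\Ex\|\bU^i\|^2\le4k^2\eta_t^2G^2\le M:=4E^2\eta_t^2G^2 .
\end{equation}

If $t+1\notin\cI$, then $k\le E-1$ and $\w^i-\bar\vv=\bar\bU-\bU^i$. A variance is at most the second moment, so
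\begin{equation}\label{eq:local}
R\le\sum_ip_i\Ex\|\bU^i\|^2\le4(E-1)^2\eta_t^2G^2 .
\end{equation}

If $t+1\in\cI$, then $R=\Ex\|\widetilde\bD-\bar\bU\|^2=J^D+\Ex\|\bD-\bar\bU\|^2$. Given the $\bU^i$, the messages that form $\bD$ are independent, so their variances add. Under partial participation, each message has conditional mean $\bar\bU$ and overall second moment $\sum_ip_i(J^i+\Ex\|\bU^i\|^2)$. Hence
\begin{equation}\label{eq:comm}
R\le\begin{cases}
J^D+\sum_ip_i^2J^i&\text{(full)},\\[2pt]
J^D+\frac1K\sum_ip_iJ^i+\frac MK&\text{(partial)}.
\end{cases}
\end{equation}
In both modes $\bD$ is a convex combination of the messages in which client $i$ has expected weight $p_i$, independently of the updates. Lemma~\ref{l1}, the convexity of $\rho^2$ and \eqref{eq:M} thus give
\begin{equation}\label{eq:J}
\begin{aligned}
J^i&\le q_UM,\\
J^D&\le\frac{q_D}2\Ex\rho(\bD)^2\le\frac{q_D}2\sum_ip_i\Ex\rho(\bU^i)^2\le q_DM .
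\end{aligned}
\end{equation}

\subsection{Convergence of the algorithm}
Inserting \eqref{eq:local} and \eqref{eq:comm} into Lemma~\ref{l3} gives
\begin{equation}\label{eq:rec}
P_{t+1}\le(1-\mu\eta_t)P_t+\eta_t^2\tau+\psi_{t+1}
\end{equation}
with the $\tau$ and $\psi$ of Theorem~\ref{t1} or \ref{t3}. By \eqref{eq:J}, it also holds with $\psi=0$ and the $\tau$ of Theorem~\ref{t2} or \ref{t4}.

In each case $P_t\le v_t/(t+\gamma)$, with $v_t$ as in \eqref{eq:v}. This is clear for $t=0$. For the inductive step, put $n=t+\gamma$. Since $\mu\eta_t\le1$ and $\beta^2\tau\le(\beta\mu-1)v_t$,
\begin{align*}
P_{t+1}&\le\frac{(n-\beta\mu)v_t+\beta^2\tau}{n^2}+\psi_{t+1}\\
&\le\frac{n-1}{n^2}\,v_t+\psi_{t+1}\le\frac{v_{t+1}}{n+1}.
\end{align*}
All clients hold $\w_T$ at time $T$, so smoothness gives $\Ex F(\w_T)-F^*\le\frac L2P_T$. This proves \eqref{eq:general}, and with it Theorems~\ref{t1} and \ref{t3}.

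For Theorems~\ref{t2} and \ref{t4}, the choice $\beta=2/\mu$, $\gamma=\max\{8\kappa,E\}$ is admissible, because $\eta_0\le1/(4L)$ and $\gamma\ge E$. With $\psi=0$, \eqref{eq:general} reads
\[
\Ex F(\w_T)-F^*\le\frac{2\kappa}{\gamma+T}\max\Big\{\frac\tau\mu,\ \frac{\mu\gamma}4P_0\Big\}.
\]
If $\gamma=8\kappa$, the second entry is $2LP_0=2L\|\w_0-\w^*\|^2$. Otherwise $\gamma=E>8$. Strong convexity and Assumption~\ref{a3} give $\mu^2P_0\le\|\nabla F(\w_0)\|^2\le G^2$, so the second entry is then at most $EG^2/(4\mu)\le\tau/\mu$. In both cases \eqref{eq:main} follows. \hfill$\square$

\end{document}
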